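\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{ass}{Assumption}

\newcommand{\Xx}{\mathcal{X}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\vn}[1]{\|#1\|_{\mathrm{var}}}

\title{A short proof of the convergence rate of compressed online Sinkhorn}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The online Sinkhorn algorithm of Mensch and Peyr\'e estimates entropic optimal transport potentials from a stream of samples. The main results of Wang, Poon and Shardlow state that, with batches of size $t^{2a}$, the error after $N$ samples is $O(N^{-a/(2a+1)})$, and that this rate survives compression of the iterates. We give a short, self-contained proof of both results under the same hypotheses. The idea is to compare the scaling functions with the optimal ones through the quantity $\max/\min-1$, without taking logarithms. One elementary lemma then gives both boundedness and contraction along every sample path, with a noise term that does not depend on the iterates. The argument avoids two steps of the original proof that do not hold as written, and it gives the rate almost surely as well as in expectation.
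\end{abstract}

\section{Introduction}

Entropic optimal transport is a standard way of comparing probability distributions, largely because it can be computed by the Sinkhorn algorithm \cite{cuturi}. When the distributions are accessible only through samples, the online Sinkhorn algorithm of Mensch and Peyr\'e \cite{mp} performs each update on a fresh batch and averages the outcome with the current iterate. Wang, Poon and Shardlow \cite{wps} revised the convergence rate announced in \cite{mp}. They also introduced a compressed version of the algorithm, which has the same rate and uses less memory.

The analyses in \cite{mp,wps} work with the potentials in the variation norm. They combine the contraction of the soft $C$-transform \cite{vialard}, a uniform law of large numbers \cite{vdv} and estimates from stochastic approximation \cite{mb}. This norm corresponds to Hilbert's projective metric, the classical tool for the exact Sinkhorn algorithm \cite{birkhoff,fl}. The online algorithm, however, averages the \emph{exponentials} of the potentials, and much of the work in \cite{wps} goes into passing averages and sampling errors through a logarithm. We show that this passage is unnecessary.

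\paragraph{Contributions}
\begin{itemize}
\item We prove the two convergence theorems of \cite{wps} for their full range of parameters. The dynamics are handled by a single deterministic statement, Lemma~\ref{lem:step}. Apart from the equations satisfied by the optimal potentials, the only results we quote are the inequalities of Hoeffding and Doob.
\item The proof bounds the expected supremum over $N$ of the rescaled error. The rate therefore holds almost surely too, whereas the proofs in \cite{wps} concern the expected error.
\end{itemize}

Several ingredients are borrowed. Contracting an oscillation by subtracting a lower bound from a kernel is Doeblin's argument for Markov chains. Using the contraction of the \emph{empirical} operator, so that the noise is evaluated only at the fixed point, is how Wainwright \cite{wainwright} analyses $Q$-learning. Sampling errors at the optimal potentials play a similar role for the batch estimator in \cite{rs,belomestny}. Taking a maximum over components with different step sizes is familiar from asynchronous stochastic approximation \cite{tsitsiklis}. Lemma~\ref{lem:noise} is Kolmogorov's chaining argument, and Lemma~\ref{lem:rec} is a variant of Chung's lemma \cite{chung} with a standard martingale step; we prove both for completeness. What we add is an error measure and an invariant set for which these tools apply directly to online Sinkhorn.

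\section{Online Sinkhorn}

\subsection{The Sinkhorn algorithm}

Let $\alpha,\beta$ be probability measures on a compact set $\Xx\subset\mathbb{R}^d$. Fix a continuous cost $C\colon\Xx\times\Xx\to\mathbb{R}$ and $\epsilon>0$, and put $K=e^{-C/\epsilon}$. As in \cite{mp,wps}, the optimal potentials of the entropic transport problem are continuous functions $f^*,g^*$ for which $u^*=e^{-f^*/\epsilon}$ and $v^*=e^{-g^*/\epsilon}$ satisfy
\begin{equation}\label{eq:system}
u^*(x)=\int\frac{K(x,y)}{v^*(y)}\dd\beta(y),\qquad
v^*(y)=\int\frac{K(x,y)}{u^*(x)}\dd\alpha(x)\qquad\text{for all }x,y\in\Xx.
\end{equation}
The Sinkhorn algorithm enforces these two equations in turn. Since the potentials are determined only up to an additive constant, errors are measured in the variation norm $\vn{w}=\max w-\min w$.

Throughout, $\lesssim$ and $\asymp$ hide deterministic constants that do not depend on the iteration number or the sample size. They may depend on the transport problem, the parameters of the algorithm and the bounds on its initialisation.

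\subsection{The online Sinkhorn algorithm}

At step $t\geq1$, draw $b_t$ independent samples from each of $\alpha$ and $\beta$, independently of the other steps, and let $\hat\alpha_t,\hat\beta_t$ be their empirical probability measures. The iteration of \cite{wps}, with learning rate $\eta_t$, is\footnote{The pseudo-code for Algorithm~1 in \cite{wps} normalises a batch by $b_{t+1}$ instead of $b_t$. Read literally, this multiplies the function $h$ in Lemma~\ref{lem:step} by a scalar $b_t/b_{t+1}\asymp1$. Since $\rho(h)$ is unchanged, the lemma and its proof remain valid for all sufficiently large $B$, which is all that we need.}
\begin{equation}\label{eq:os}
\begin{aligned}
u_{t+1}&=(1-\eta_t)u_t+\eta_t\int\frac{K(\cdot,y)}{v_t(y)}\dd\hat\beta_t(y),\\
v_{t+1}&=(1-\eta_t)v_t+\eta_t\int\frac{K(x,\cdot)}{u_{t+1}(x)}\dd\hat\alpha_t(x).
\end{aligned}
\end{equation}
The estimated potentials are $f_t=-\epsilon\log u_t$ and $g_t=-\epsilon\log v_t$. We allow any continuous $u_1,v_1$ that lie between two deterministic positive constants. This includes the initialisation in \cite{wps} by a sum of a fixed number of kernel functions at random points.

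\subsubsection{Convergence analysis for online Sinkhorn}

\begin{ass}\label{ass:lip}
The cost $C$ is Lipschitz on $\Xx\times\Xx$.
\end{ass}

\begin{ass}\label{ass:schedule}
The deterministic sequences $\eta_t\in(0,1]$ and $b_t\in\mathbb{N}$ satisfy $\eta_t\asymp t^b$ and $b_t\asymp t^{2a}$, where $-1<b<-\frac12$ and $a-b>1$.
\end{ass}

Note that $a>0$. Writing $\asymp$ accommodates the rounding of batch sizes and the shifts of index used in \cite{wps}. Let $t(N)$ be the least $t$ with $\sum_{i=1}^t b_i>N$, and set
\[
\delta_N=\vn{(f_{t(N)}-f^*)/\epsilon}+\vn{(g_{t(N)}-g^*)/\epsilon}.
\]
The following result contains \cite[Theorem 1]{wps}.

\begin{thm}\label{thm:os}
Under Assumptions \ref{ass:lip} and \ref{ass:schedule},
\[
\EE\Big[\sup_{N\geq1}N^{\frac{a}{2a+1}}\,\delta_N\Big]<\infty.
\]
In particular, for any $c>0$,
\begin{equation}\label{eq:rate}
\EE\,\delta_N\lesssim\exp\big(-cN^{\frac{b+1}{2a+1}}\big)+N^{-\frac{a}{2a+1}}=O\big(N^{-\frac{a}{2a+1}}\big),
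\end{equation}
and $\delta_N=O(N^{-\frac{a}{2a+1}})$ almost surely.
\end{thm}

We display the exponential term in \eqref{eq:rate} to match \cite{wps}. It is bounded by a constant multiple of the second term.

\paragraph{Comparison with the previous proof}
The proof in \cite{wps} uses six lemmas.\footnote{Both algorithms are also studied in the thesis \cite{thesis}, of which we have seen only the abstract. Our comparison is with \cite{wps}.} They give the Lipschitz regularity of soft $C$-transforms, a uniform bound on the iterates, a quoted uniform law of large numbers, a bound on the logarithm of the sampling error at the current iterate, a one-step inequality for large $t$ based on a quoted contraction theorem, and a Gronwall estimate. Our proof needs no Lipschitz estimate on the iterates, no external contraction theorem, no conditioning on the iterates and no splitting into good and bad events. Its one-step inequality holds for every $t$, with no second-order terms to absorb.

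Two of the six lemmas also need repair. The second lemma of \cite[Appendix A.2]{wps} asserts that an update cannot increase the uniform distance to $(f^*,g^*)$, but an empirical update started at $(f^*,g^*)$ generally moves away from it. The fifth uses Jensen's inequality to bound the maximum of $f_{t+1}-f^*$ and asserts the analogous bound for the minimum, where Jensen's inequality has the wrong direction. The relative scale of $u_t$ and $1/v_t$ does matter here. With exact integrals, $v_t=v^*$ and $u_t=M\phi u^*$ for a non-constant $\phi>0$, we get $u_{t+1}/u^*=(1-\eta_t)M\phi+\eta_t$, and the decrease of the error tends to zero as $M\to\infty$. Lemma~\ref{lem:step} controls this scale by bounding the product $u_t(x)v_t(y)$.

\paragraph{Sketch of proof}
Let $\phi_t=u_t/u^*$ and $\psi_t=v_t/v^*$. For a positive continuous function $w$, define
\[
\rho(w)=\frac{\vn{w}}{\min w}=\frac{\max w}{\min w}-1.
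\]
Then $\rho(1/w)=\rho(w)$ and $\vn{\log w}=\log(1+\rho(w))\leq\rho(w)$. An update consists of an inversion, an integration against a positive kernel and an average. The inversion preserves $\rho$. The integration contracts $\rho$, up to a sampling error that involves only the optimal kernel. The value of $\rho$ at the average is at most an average of the two values of $\rho$, with a modified weight comparable to $\eta_t$. Hence $r_t=\max\{\rho(\phi_t),\rho(\psi_t)\}$ satisfies
\[
r_{t+1}\leq(1-c_0\eta_t)r_t+\eta_t\xi_t
\]
on every sample path, where $c_0>0$ is a constant and $\xi_t$ is a function of the $t$-th batch alone, of order $b_t^{-1/2}\asymp t^{-a}$. An induction shows that $r_t$ is of order $t^{-a}$. The full proof is in Appendices \ref{app:lemmas} and \ref{app:os}.

\section{Compressed online Sinkhorn}

\subsection{The compressed algorithm}

The functions in \eqref{eq:os} are sums of kernel functions, with one term for each sample drawn so far. The compressed algorithm \cite[Algorithm 2]{wps} shortens these sums after each step. It keeps a pair $(\hat u_t,\hat v_t)$ of positive continuous functions, initialised as above. At step $t$, it computes $(u_{t+1},v_{t+1})$ from \eqref{eq:os} with $(\hat u_t,\hat v_t)$ in place of $(u_t,v_t)$. It then replaces the result by an approximation $(\hat u_{t+1},\hat v_{t+1})$ with $m_{t+1}$ terms.

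We write $\hat f_t=-\epsilon\log\hat u_t$ and $\hat g_t=-\epsilon\log\hat v_t$. For this algorithm, $f_t$ and $g_t$ denote the potentials just before compression.

\subsection{Convergence analysis for compressed online Sinkhorn}

\paragraph{The key assumption}
The compression method enters only through the following hypothesis, which combines Assumptions 4 and 5 of \cite{wps}. See that paper for a discussion of Gaussian quadrature and Fourier moments.

\begin{ass}\label{ass:comp}
For some $\zeta>0$, we have $m_t\asymp t^{(a-b)/\zeta}$ and
\[
\|f_t-\hat f_t\|_\infty+\|g_t-\hat g_t\|_\infty\lesssim m_t^{-\zeta}\qquad(t\geq2).
\]
\end{ass}

The next result contains \cite[Theorem 2]{wps}.

\begin{thm}\label{thm:cos}
Under Assumptions \ref{ass:lip} to \ref{ass:comp}, all the conclusions of Theorem \ref{thm:os} hold with $\delta_N$ replaced by
\[
\hat\delta_N=\vn{(\hat f_{t(N)}-f^*)/\epsilon}+\vn{(\hat g_{t(N)}-g^*)/\epsilon}.
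\]
\end{thm}

\paragraph{Sketch of proof}
Compression multiplies the iterates pointwise by $\exp(O(t^{b-a}))$. These factors have a bounded product because $a-b>1$, so the bounds on the iterates persist. Each compression adds $O(t^{b-a})=O(\eta_tt^{-a})$ to the recursion, which is the size of the noise already present. The details are in Appendix \ref{app:cos}.

\section{Conclusion and future work}

Once the error is measured by $\rho$, the rates for online Sinkhorn and its compressed version both follow from one deterministic inequality. We have not optimised the constants, which grow exponentially in $1/\epsilon$. Like \cite{wps}, we bound the sampling error of each batch separately. It would be interesting to exploit cancellation between batches, and we make no claim that the rate is sharp.

\appendix
\section{Appendix}

\subsection{Useful lemmas}\label{app:lemmas}

Let $k(x,y)=K(x,y)/(u^*(x)v^*(y))$. By compactness and \eqref{eq:system}, there is $\theta\in(0,1)$ such that, for all $x,y\in\Xx$,
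\begin{equation}\label{eq:k}
\theta\leq k(x,y)\leq\theta^{-1},\qquad\int k(x,\cdot)\dd\beta=1,\qquad\int k(\cdot,y)\dd\alpha=1.
\end{equation}
Under Assumption \ref{ass:lip}, $K$ is Lipschitz. By \eqref{eq:system} so are $u^*$ and $v^*$, and since they are bounded away from zero, so is $k$. These properties are symmetric in the two variables, so Lemmas \ref{lem:step} and \ref{lem:noise} also hold with the roles of $(x,\alpha)$ and $(y,\beta)$ exchanged.

We call a pair $(\phi,\psi)$ of positive continuous functions \emph{$B$-bounded} if, for all $x,y\in\Xx$,
\begin{equation}\label{eq:bounded}
\phi(x)\leq B\phi(y),\qquad\psi(x)\leq B\psi(y),\qquad B^{-2}\leq\phi(x)\psi(y)\leq B^2.
\end{equation}

\begin{lem}\label{lem:step}
Let $B\geq\theta^{-2}$ and let $(\phi,\psi)$ be $B$-bounded. For a probability measure $\mu$ on $\Xx$ and $\eta\in(0,1]$, put
\[
h=\int\frac{k(\cdot,y)}{\psi(y)}\dd\mu(y),\qquad s=\int k(\cdot,y)\dd\mu(y),\qquad\phi^+=(1-\eta)\phi+\eta h.
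\]
Then $(\phi^+,\psi)$ is $B$-bounded, and
\[
\rho(\phi^+)\leq(1-B^{-5}\eta)\max\{\rho(\phi),\rho(\psi)\}+B^6\eta\vn{s}.
\]
\end{lem}

\begin{proof}
\emph{Boundedness.} The bounds on $k$ and $\psi$ give $h(x)\leq\theta^{-2}h(y)$ and $\theta/B\leq h(x)\psi(y)\leq B/\theta$, so $(h,\psi)$ is $B$-bounded. For fixed $\psi$, the conditions \eqref{eq:bounded} are linear inequalities in $\phi$. Hence $(\phi^+,\psi)$ is $B$-bounded too.

\emph{Integration.} Let $w=1/\psi$. Since $k-\theta\geq0$, the function $h-\theta\int w\dd\mu=\int(k(\cdot,y)-\theta)w(y)\dd\mu(y)$ lies between $(\min s-\theta)\min w$ and $(\max s-\theta)\max w$. Therefore
\[
\vn{h}\leq(\min s-\theta)\vn{w}+\vn{s}\max w.
\]
We also have $\min h\geq\min s\cdot\min w$, and $\theta\leq\min s\leq\int s\dd\alpha=1$ by \eqref{eq:k}. Dividing, and using $\rho(w)=\rho(\psi)$, $\max w\leq B\min w$ and $\theta^{-1}\leq B$, we obtain
\begin{equation}\label{eq:integrate}
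\rho(h)\leq(1-\theta)\rho(\psi)+B^2\vn{s}.
\end{equation}

\emph{Averaging.} The variation norm is subadditive and the minimum is superadditive, so
\begin{equation}\label{eq:average}
\rho(\phi^+)\leq\frac{(1-\eta)\vn{\phi}+\eta\vn{h}}{(1-\eta)\min\phi+\eta\min h}=(1-\lambda)\rho(\phi)+\lambda\rho(h),
\qquad\lambda=\frac{\eta\min h}{(1-\eta)\min\phi+\eta\min h}\in(0,1].
\end{equation}
The last condition in \eqref{eq:bounded}, applied to $(\phi,\psi)$ and $(h,\psi)$, gives $B^{-4}\leq\min\phi/\min h\leq B^4$. Thus $B^{-4}\eta\leq\lambda\leq B^4\eta$. Substituting \eqref{eq:integrate} into \eqref{eq:average} yields
\[
\rho(\phi^+)\leq(1-\theta\lambda)\max\{\rho(\phi),\rho(\psi)\}+\lambda B^2\vn{s},
\]
and the claim follows because $\theta\geq B^{-1}$.
\end{proof}

The other two lemmas are standard. The first bounds the sampling error.

\begin{lem}\label{lem:noise}
Under Assumption \ref{ass:lip}, let $y_1,\dots,y_n$ be independent samples from $\beta$ and let $s=\frac1n\sum_{i=1}^nk(\cdot,y_i)$. Then $\EE\vn{s}^2\lesssim1/n$.
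\end{lem}

\begin{proof}
Hoeffding's inequality \cite{hoeffding} states that an average $S$ of $n$ independent centred variables with values in $[-\sigma,\sigma]$ satisfies $\mathbb{P}(|S|>z)\leq2e^{-nz^2/(2\sigma^2)}$. By \eqref{eq:k} and the Lipschitz property of $k$, it applies to $S=s(x)-s(x')$ with $\sigma\lesssim|x-x'|$. Integrating the tail gives
\[
\|s(x)-s(x')\|_{L^{4d}(\mathbb{P})}\lesssim|x-x'|/\sqrt n.
\]
For $j\geq0$, choose a map $\pi_j\colon\Xx\to\Xx$ that takes $O(2^{jd})$ values and satisfies $|x-\pi_jx|\leq2^{-j}\operatorname{diam}\Xx$, with $\pi_0$ constant. Since $s$ is continuous, telescoping gives
\[
\vn{s}\leq2\sum_{j\geq1}D_j,\qquad D_j=\max_{x\in\Xx}|s(\pi_jx)-s(\pi_{j-1}x)|.
\]
Here $D_j$ is a maximum of $O(2^{2jd})$ increments, each with $L^{4d}$ norm $O(2^{-j}/\sqrt n)$. Bounding the maximum of their $4d$-th powers by the sum gives $\|D_j\|_{L^{4d}}\lesssim2^{-j/2}/\sqrt n$, uniformly in $j$. Summing over $j$ bounds the $L^{4d}$ norm of $\vn{s}$, and hence its $L^2$ norm, by $O(1/\sqrt n)$.
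\end{proof}

The second solves the recursion.

\begin{lem}\label{lem:rec}
Under Assumption \ref{ass:schedule}, let $\xi_t\geq0$ be independent random variables with $\EE\xi_t^2\lesssim t^{-2a}$. Let $B>0$ and $c_0\in(0,1]$ be constants, and suppose that random variables $r_t\in[0,B]$ satisfy
\[
r_{t+1}\leq(1-c_0\eta_t)r_t+\eta_t\xi_t\qquad(t\geq1).
\]
Then $\EE\sup_tt^ar_t<\infty$.
\end{lem}

\begin{proof}
Put $R_t=t^ar_t$, $\tau_t=c_0\eta_t/2$ and $Z_t=2(t+1)^a\xi_t/c_0$. Since $b>-1$, we have $(1+1/t)^a=1+o(\eta_t)$. So there is a deterministic $t_0$ such that
\begin{equation}\label{eq:R}
R_{t+1}\leq(1-\tau_t)R_t+\tau_tZ_t\qquad(t\geq t_0).
\end{equation}
Choose a constant $A$ with $R_t\leq A$ for $t\leq t_0$ and $\EE Z_t^2\leq A^2$ for all $t$. By induction $\EE R_t\leq A$ for all $t$, which is already the rate in expectation.

For the supremum, let $M_t=\sum_{j=t_0}^{t-1}\tau_j(Z_j-\EE Z_j)$ and $M=\sup_{t\geq t_0}|M_t|$. Doob's inequality for the martingale $(M_t)$ gives $\EE M^2\leq4\sup_t\EE M_t^2\leq4A^2\sum_j\tau_j^2$, which is finite since $b<-\frac12$. By \eqref{eq:R},
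\[
R_{t+1}-M_{t+1}\leq(1-\tau_t)(R_t-M_t)+\tau_t(A+M).
\]
By induction $R_t-M_t\leq A+M$ for $t\geq t_0$. Hence $\sup_tR_t\leq A+2M$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:os}}\label{app:os}

\begin{proof}
In terms of $\phi_t=u_t/u^*$ and $\psi_t=v_t/v^*$, the iteration \eqref{eq:os} reads
\[
\phi_{t+1}=(1-\eta_t)\phi_t+\eta_t\int\frac{k(\cdot,y)}{\psi_t(y)}\dd\hat\beta_t(y),\qquad
\psi_{t+1}=(1-\eta_t)\psi_t+\eta_t\int\frac{k(x,\cdot)}{\phi_{t+1}(x)}\dd\hat\alpha_t(x).
\]
Fix a deterministic $B\geq\theta^{-2}$ for which $(\phi_1,\psi_1)$ is $B$-bounded. By Lemma \ref{lem:step}, all the pairs $(\phi_t,\psi_t)$ and $(\phi_{t+1},\psi_t)$ are $B$-bounded. Put
\[
r_t=\max\{\rho(\phi_t),\rho(\psi_t)\}\leq B,\qquad s_t=\int k(\cdot,y)\dd\hat\beta_t(y),\qquad s_t'=\int k(x,\cdot)\dd\hat\alpha_t(x).
\]
For the first update, Lemma \ref{lem:step} gives
\[
\rho(\phi_{t+1})\leq(1-B^{-5}\eta_t)r_t+B^6\eta_t\vn{s_t}.
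\]
In particular $\max\{\rho(\phi_{t+1}),\rho(\psi_t)\}\leq r_t+B^6\eta_t\vn{s_t}$. Applying the lemma to the second update, we conclude that
\begin{equation}\label{eq:recursion}
r_{t+1}\leq(1-B^{-5}\eta_t)r_t+\eta_t\xi_t,\qquad\xi_t=B^6\big(\vn{s_t}+\vn{s_t'}\big).
\end{equation}
Each $\xi_t$ depends only on the $t$-th batch, so the $\xi_t$ are independent. Lemma \ref{lem:noise} gives $\EE\xi_t^2\lesssim1/b_t\lesssim t^{-2a}$, and Lemma \ref{lem:rec} then gives $\EE\sup_tt^ar_t<\infty$.

Finally, $\delta_N=\vn{\log\phi_{t(N)}}+\vn{\log\psi_{t(N)}}\leq2r_{t(N)}$ and $N<\sum_{i\leq t(N)}b_i\lesssim t(N)^{2a+1}$. Therefore
\[
\sup_{N\geq1}N^{\frac{a}{2a+1}}\delta_N\lesssim\sup_{t\geq1}t^ar_t.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{thm:cos}}\label{app:cos}

\begin{proof}
Put $\hat\phi_t=\hat u_t/u^*$ and $\hat\psi_t=\hat v_t/v^*$, and let $\phi_t,\psi_t$ be the corresponding ratios before compression. By Assumption \ref{ass:comp}, there are deterministic numbers $0\leq\gamma_t\lesssim t^{b-a}$ such that $\hat\phi_t/\phi_t$ and $\hat\psi_t/\psi_t$ take values in $[e^{-\gamma_t},e^{\gamma_t}]$.

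Fix a deterministic $B_1\geq\theta^{-2}$ for which $(\hat\phi_1,\hat\psi_1)$ is $B_1$-bounded, and set $B_{t+1}=B_te^{2\gamma_{t+1}}$. If $(\hat\phi_t,\hat\psi_t)$ is $B_t$-bounded, then so is $(\phi_{t+1},\psi_{t+1})$ by Lemma \ref{lem:step}, and hence $(\hat\phi_{t+1},\hat\psi_{t+1})$ is $B_{t+1}$-bounded. Since $a-b>1$, the $\gamma_t$ are summable. All these pairs are thus $B$-bounded with $B=\sup_tB_t<\infty$.

Let $\hat r_t=\max\{\rho(\hat\phi_t),\rho(\hat\psi_t)\}\leq B$. The inequality \eqref{eq:recursion}, for one step started from $(\hat\phi_t,\hat\psi_t)$, reads
\[
\max\{\rho(\phi_{t+1}),\rho(\psi_{t+1})\}\leq(1-B^{-5}\eta_t)\hat r_t+\eta_t\xi_t.
\]
To account for compression, we use $1+\rho(\hat\phi_t)\leq B$ to get
\[
1+\rho(\phi_t)\geq e^{-2\gamma_t}\big(1+\rho(\hat\phi_t)\big)\geq1+\rho(\hat\phi_t)-2B\gamma_t,
\]
and likewise for $\psi_t$. Hence
\[
\hat r_{t+1}\leq(1-B^{-5}\eta_t)\hat r_t+\eta_t\big(\xi_t+2B\gamma_{t+1}/\eta_t\big).
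\]
The term $2B\gamma_{t+1}/\eta_t$ is deterministic and $O(t^{-a})$, so Lemma \ref{lem:rec} gives $\EE\sup_tt^a\hat r_t<\infty$. As before, $\hat\delta_N\leq2\hat r_{t(N)}$ and $N\lesssim t(N)^{2a+1}$, which proves the theorem.
\end{proof}

\end{document}
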